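# A SHORT PROOF OF THE SURE SCREENING PROPERTY OF CONCORDANCE-BASED FEATURE SCREENING

Claude

*Autonomous unpublished manuscript*

*Abstract:* Ma, Li, Lin and Li (2017) showed that screening by the gradient of a smoothed C-statistic retains every active covariate with overwhelming probability. We prove their theorem, under the same conditions and with smaller constants, from one integral, one symmetry, and the inequality $1+z\le e^z$. No concentration inequality is quoted, and neither Hoeffding's representation of a U-statistic nor Jensen's inequality is needed. This note contains: (i) an account of earlier proofs; (ii) the conditions and theorems; (iii) a single lemma; (iv) the proofs of the theorems; (v) a comparison with the standard argument.

*Key words and phrases:* C-statistic, exchangeability, exponential tails, sure screening, U-statistic.

## 1 Introduction

A screening rule has the sure screening property of Fan and Lv (2008) if, with probability tending to one, it discards no active covariate. Ma, Li, Lin and Li (2017) established this property for their concordance-based rule, C-SS. We take this result, their Theorem 1, as the main theorem of their paper. We also derive their Theorem 2, which bounds the number of covariates retained.

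The difficulty is that each screening utility is a U-statistic whose terms are dependent and unbounded. The usual remedy is due to Hoeffding (1963, Section 5). One writes the statistic as an average, over all $n!$ orderings of the sample, of means taken over disjoint pairs. Jensen's inequality then bounds its moment generating function, and Markov's inequality bounds its tail. Li, Zhong and Zhu (2012) took this route for distance correlation screening. Ma et al. (2017) took it as well, after splitting the statistic in two and bounding every moment of each kernel.

The shortest version of this argument known to us is in Pitcan (2017, Lemma 3.1 and Theorem 4.4), where a bound on the moment generating function of the centered kernel is assumed. Refinements by Wang, Guo and Ramon (2017) and by Ai, Chen, Kuželka and Wang (2026) improve the effective sample size, at the price of a further product inequality.

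We do not estimate the moment generating function of the statistic at all. To conclude that $P(A)\le Ee^{S}$, it is enough that $S$ be nonnegative *on average* over $A$. When $A$ is a deviation event of a U-statistic, symmetry gives this property to one fixed sum of independent terms.

Several ingredients have earlier sources. The use of disjoint pairs is Hoeffding's. The symmetry is the classical one that makes a U-statistic the conditional mean of its kernel given the unordered sample (Halmos, 1946; Lee, 1990). Averaging over the deviation event is an idea from the entropy proofs of Csiszár (1984) and of Gavinsky, Lovett, Saks and Srinivasan (2015). Pinelis (2022) used the function $e^z-1-z$ to avoid moment calculations for independent sums. The rank form (4.1) of the utility is familiar from the Gini covariance (Schechtman and Yitzhaki, 1987). Our contribution is the short proof obtained by combining them.

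## 2 Sure screening properties

### 2.1 Regularity conditions

Let $(Y_i,\mathbf X_i)$, $i=1,\cdots,n$, be i.i.d., where $n\ge2$, $Y_i$ is real, and $\mathbf X_i=(X_{i1},\cdots,X_{ip})^T$. The dimension $p$ and the distribution may depend on $n$. For $k=1,\cdots,p$, define

$$
\widehat g_k=\frac1{n(n-1)}\sum_{i\ne j}I(Y_i>Y_j)(X_{ik}-X_{jk}),\qquad g_k=E\widehat g_k .
$$

These are the quantities $\widehat g_k(0)$ and $g_k(0)$ of Ma et al. (2017). Given a threshold $\gamma_n>0$, C-SS retains

$$
\widehat{\mathcal M}_{\gamma_n}=\{k:|\widehat g_k|>\gamma_n\}.
$$

The results below also hold if this inequality is not strict. Let $\mathcal M_0$ be the set of active covariates, and let $s_0=|\mathcal M_0|$. Two conditions are used.

(C.1) There are constants $K_1>0$ and $r\ge1$ such that $P(|X_{1k}|>t)\le\exp\{1-(t/K_1)^r\}$ for all $t\ge0$ and all $k$.

(C.2) There is a constant $\delta>0$ such that $|g_k|\ge\delta n^{-\kappa}$ for all $k\in\mathcal M_0$.

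Condition (C.1) limits the tails of the covariates. Condition (C.2) sets a minimum signal, with a fixed exponent $\kappa$. No model for the response is needed, and ties are allowed.

### 2.2 Main results

Throughout, put $c_2=3eK_1^2$ and $c_3=3K_1$.

**Theorem 1** *Assume (C.1).*

*(1) For every $c_1>0$,*

$$
P\Big(\max_{1\le k\le p}|\widehat g_k-g_k|\ge c_1n^{-\kappa}\Big)\le 2p\exp\Big\{-\frac{c_1^2n^{1-2\kappa}}{2(2c_2+c_1c_3n^{-\kappa})}\Big\}.
$$

*(2) If (C.2) also holds and $\gamma_n\le\delta n^{-\kappa}/2$, then*

$$
P\big(\mathcal M_0\subset\widehat{\mathcal M}_{\gamma_n}\big)\ge1-s_0\exp\Big\{-\frac{\delta^2n^{1-2\kappa}}{4(4c_2+\delta c_3n^{-\kappa})}\Big\}.
$$

**Theorem 2** *Assume (C.1), and let $\gamma_n=c_4n^{-\kappa}$ with $c_4>0$. Then*

$$
P\Big(|\widehat{\mathcal M}_{\gamma_n}|\le\frac{2n^{\kappa}}{c_4}\sum_{k=1}^p|g_k|\Big)\ge1-2p\exp\Big\{-\frac{c_4^2n^{1-2\kappa}}{4(4c_2+c_3c_4n^{-\kappa})}\Big\}.
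$$

All three error probabilities tend to zero when $0\le\kappa<1/2$ and $\log p=o(n^{1-2\kappa})$.

We have taken the conditions and the form of the bounds from Sections S3 and S4 of the supplement to Ma et al. (2017). There the prefactors are $4p$ and $4s_0$, and the constants are $c_2=256eK_1^2$ and $c_3=16K_1$. The error bounds increase with $c_2$ and $c_3$, so the statements above imply theirs for every $n\ge2$.

## 3 A technical lemma

Lemma 1 is a Bernstein type bound of a familiar form. The simplification lies in its proof.

**Lemma 1** *Let $W_1,\cdots,W_n$ be i.i.d., and let $H_{ij}=h(W_i,W_j)$ for a measurable real function $h$, not necessarily symmetric. Suppose that $P(|H_{12}|>u)\le e^{1-u}$ for all $u\ge0$. Put*

$$
U_n=\frac1{n(n-1)}\sum_{i\ne j}H_{ij},\qquad \mu=EH_{12},\qquad d_n=\lfloor n/2\rfloor .
$$

*Then, for every $x>0$,*

$$
P(U_n\ge\mu+x)\le\exp\Big\{-\frac{d_nx^2}{4e+2x}\Big\}.
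$$

**Proof.** Let $t=x/(2e+x)$, so that $0<t<1$ and $et/(1-t)=x/2$. For real $z$, the exponential series gives

$$
e^{tz}-1-tz\le e^{t|z|}-1-t|z|=\int_0^{|z|}t(e^{tu}-1)\,du .
$$

Take $z=H_{12}$. By Fubini's theorem and the tail bound,

$$
Ee^{tH_{12}}\le1+t\mu+\int_0^\infty t(e^{tu}-1)e^{1-u}\,du=1+t\mu+\frac{et^2}{1-t}\le e^{t(\mu+x/2)}.\tag{3.1}
$$

Let $A=\{U_n\ge\mu+x\}$. Relabeling the observations changes neither their joint distribution nor $A$. Hence $E[I_AH_{ij}]$ is the same for all $i\ne j$, and so equals its average, $E[I_AU_n]\ge(\mu+x)P(A)$. It follows that

$$
S=\sum_{l=1}^{d_n}(H_{2l-1,2l}-\mu-x)
$$

satisfies $E[I_AS]\ge0$. The terms of $S$ are i.i.d., so $1+z\le e^z$ and (3.1) give

$$
P(A)\le E[I_A(1+tS)]\le Ee^{tS}=\big\{e^{-t(\mu+x)}Ee^{tH_{12}}\big\}^{d_n}\le e^{-d_ntx/2}.\tag{3.2}
$$

This is the stated bound. $\square$

## 4 Proofs of the screening theorems

**Proof of Theorem 1.** Interchanging $i$ and $j$ in the terms that contain $X_{jk}$ gives, with $\operatorname{sgn}(0)=0$,

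$$
\widehat g_k=\frac1{n(n-1)}\sum_{i\ne j}X_{ik}\operatorname{sgn}(Y_i-Y_j).\tag{4.1}
$$

For either choice of sign, let $H_{ij}=\pm X_{ik}\operatorname{sgn}(Y_i-Y_j)/K_1$. Since $|H_{12}|\le|X_{1k}|/K_1$, Condition (C.1) yields $P(|H_{12}|>u)\le e^{1-u}$. Indeed, this is trivial for $u\le1$, and $u^r\ge u$ for $u\ge1$. Apply Lemma 1 with $x=\varepsilon/K_1$ and use $d_n\ge n/3$. For every $\varepsilon>0$ and each sign,

$$
P\{\pm(\widehat g_k-g_k)\ge\varepsilon\}\le\exp\Big\{-\frac{n\varepsilon^2}{12eK_1^2+6K_1\varepsilon}\Big\}=\exp\Big\{-\frac{n\varepsilon^2}{2(2c_2+c_3\varepsilon)}\Big\}.\tag{4.2}
$$

For part (1), take $\varepsilon=c_1n^{-\kappa}$ and sum (4.2) over both signs and all $k$.

For part (2), take $\varepsilon=\delta n^{-\kappa}/2$. If $k\in\mathcal M_0$ is discarded, then $|\widehat g_k|\le\varepsilon$ and $|g_k|\ge2\varepsilon$, so

$$
-\operatorname{sgn}(g_k)(\widehat g_k-g_k)\ge\varepsilon .
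$$

The sign here is not random. Summing (4.2) over these $s_0$ events completes the proof. $\square$

**Proof of Theorem 2.** If $\max_k|\widehat g_k-g_k|<\gamma_n/2$, then every retained $k$ has $|g_k|\ge\gamma_n/2$. On this event, $|\widehat{\mathcal M}_{\gamma_n}|\,\gamma_n/2\le\sum_k|g_k|$. Now apply Theorem 1(1) with $c_1=c_4/2$. $\square$

## 5 Discussion

Table 1 sets the proof beside the original one and beside the shortest standard argument.

Table 1: Steps in three proofs of Theorem 1

| Task | Ma et al. (2017) | Standard argument, as in Pitcan (2017) | This note |
|---|---|---|---|
| Bound for one pair | Split the kernel, bound all centered moments of both parts, sum a series | Assumed; must be derived separately from (C.1) | The integral (3.1) |
| Dependence | Average over $n!$ orderings, then Jensen's inequality | Average over $n!$ orderings, then Jensen's inequality | $E[I_AH_{ij}]$ does not depend on $(i,j)$ |
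| Tail bound | Markov's inequality, then optimization by calculus | Markov's inequality, then optimization in two regimes | The line (3.2), with one explicit $t$ |

The savings are of two kinds. First, (4.1) dominates the kernel by a single covariate, and (3.1) needs neither centering nor higher moments. These two shortcuts could also be inserted into the standard argument. Second, even after that is done, the standard argument needs a representation of $U_n$, a comparison of moment generating functions, and Markov's inequality. Here $E[I_AS]\ge0$ and (3.2) replace all three. This second saving is smaller in length, since Hoeffding's argument is already brief. Both arguments rest on exchangeability and reach the same bound $Ee^{tS}$. His also gives a comparison for every convex function, which screening does not require.

Theorems 3 and 4 of Ma et al. (2017) concern a different procedure, the penalized estimator fitted after screening. They rest on separate conditions and are not treated here.
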